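\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\newcommand{\p}{\bullet}
\newcommand{\e}{\cdot}
\newcommand{\x}{\times}
\newenvironment{board}
{\setlength{\arraycolsep}{2.5pt}\renewcommand{\arraystretch}{0.8}\begin{array}{ccccccc}}
{\end{array}}

\begin{document}

\begin{center}
{\bf A SHORT SOLVABILITY PROOF FOR DIAGONAL PEG SOLITAIRE}
\vskip 10pt
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 15pt

\centerline{\bf Abstract}
\noindent
Bell showed that if diagonal jumps are permitted, then peg solitaire can be
played from any single vacancy to any single survivor on the 33-hole board,
the 37-hole board, and the diamond boards with 25 and 41 holes.
His proof treats these boards in three different ways, one of which is an
exhaustive computer search.
We give one short argument for all four boards, in which every solution passes
through a hexagon of seven pegs.
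The proof can be checked entirely by hand.

\section*{\normalsize 1. Introduction}

Peg solitaire is played on a finite set of holes in the square lattice.
A \textbf{jump} carries a peg over an adjacent peg into the empty hole just
beyond, and the peg in the middle is captured.
The traditional rules confine jumps to rows and columns.
Here we also permit both diagonal directions, which gives the game that Beasley
\cite{Beasley} calls \textbf{8-move} solitaire.

We place the center of the board at the origin and write $xy$ for the hole
$(x,y)$, with a bar for a minus sign (Figure~\ref{fig1}).
Thus $30$-$10$-$12$ denotes two successive jumps by one peg, capturing the
pegs at $20$ and $11$.
Two holes have the same \textbf{type} if a symmetry of the square centered at
the origin takes one to the other.

The board $Diamond(n)$ consists of the holes with $|x|+|y|<n$.
We consider five boards, each containing the one before:
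\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Board & Holes & Types of holes \\
\hline\hline
$Diamond(3)$ & 13 & $00$, $10$, $11$, $20$ \\
$Diamond(4)$ & 25 & the above, and $21$, $30$ \\
33-hole & 33 & the above, and $31$ \\
37-hole & 37 & the above, and $22$ \\
$Diamond(5)$ & 41 & the above, and $40$ \\
\hline
\end{tabular}
\end{center}

\begin{figure}[htbp]
\[
\begin{array}{ccccccccc}
 & & & & 04 & & & & \\
 & & & \bar{1}3 & 03 & 13 & & & \\
 & & \bar{2}2 & \bar{1}2 & 02 & 12 & 22 & & \\
 & \bar{3}1 & \bar{2}1 & \bar{1}1 & 01 & 11 & 21 & 31 & \\
\bar{4}0 & \bar{3}0 & \bar{2}0 & \bar{1}0 & 00 & 10 & 20 & 30 & 40 \\
 & \bar{3}\bar{1} & \bar{2}\bar{1} & \bar{1}\bar{1} & 0\bar{1} & 1\bar{1} & 2\bar{1} & 3\bar{1} & \\
 & & \bar{2}\bar{2} & \bar{1}\bar{2} & 0\bar{2} & 1\bar{2} & 2\bar{2} & & \\
 & & & \bar{1}\bar{3} & 0\bar{3} & 1\bar{3} & & & \\
 & & & & 0\bar{4} & & & &
\end{array}
\]
\caption{Names of the holes of $Diamond(5)$. The smaller boards use the same names.}
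\label{fig1}
\end{figure}

A \textbf{position} is the set of occupied holes, and its \textbf{complement}
in the board is marked by a prime.
We write $A\to B$ if some sequence of jumps leads from $A$ to $B$, and we
identify a hole with the position having one peg there.
A \textbf{single vacancy to single survivor} (\textbf{SVSS}) problem asks for
a play $a'\to b$, where $a$ and $b$ are given holes.

Without diagonal jumps, parity arguments rule out most SVSS problems
\cite{Beasley,WinningWays}.
With them, individual problems were solved by Beasley \cite{Beasley} and by
Harris (see \cite{Recent}).
Bell \cite[Theorem 1]{Bell} then proved that every SVSS problem is solvable on
the last four boards of our list.
His idea was to route all solutions through a fixed position from which every
finishing hole can be reached, and to obtain the openings by reversing the
endings.
On the two largest boards he used the central $3\times3$ square $C9$ and a
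play $C9'\to C9$.
This play is impossible on the 33-hole board, where he needed a second position
$P12$ with its own list of endings.
He settled $Diamond(4)$ by exhaustive search.
We know of no other proof of the theorem.

We keep Bell's idea and make two changes.
First, the complement of the fixed position need not lead back to it.
It need only finish at one hole of each type, and for every type but $40$ a
$2\times2$ block of pegs already does so.
Second, we replace $C9$ by a hexagon, which works on all four boards.

\section*{\normalsize 2. From any vacancy to any survivor}

\subsection*{\normalsize 2.1 Reversibility and categories}

A jump changes three holes in a line from (full, full, empty) to
(empty, empty, full).
So if it takes $A$ to $B$, the same jump takes $B'$ to $A'$.
Applying this to the jumps of a play, last to first, we obtain
\begin{equation}
A\to B \quad\mbox{implies}\quad B'\to A'.
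\label{reverse}
\end{equation}
This is the time-reversal trick of Winning Ways \cite{WinningWays}.

A peg never changes the parities of its coordinates, so the pegs fall into four
\textbf{categories}.
We do not need this fact in the proof, but it explains our choice of position.
On $Diamond(4)$, the only holes with both coordinates odd are the four of
type $11$.
Every position in a play $11'\to 11$ therefore fills one, two or three of them,
and none can have $90^\circ$ rotational symmetry.
In particular, $C9$ cannot occur.
Removing two opposite corners of $C9$ leaves the \textbf{hexagon}
\[
H=\{00,\ 10,\ 11,\ 01,\ \bar{1}0,\ \bar{1}\bar{1},\ 0\bar{1}\}
\]
of Figure~\ref{fig2}a, which is still symmetric in both diagonals.

\begin{figure}[htbp]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
$\begin{board}
  &  &  &\e&  &  &  \\
  &  &\e&\e&\e&  &  \\
  &\e&\e&\p&\p&\e&  \\
\e&\e&\p&\p&\p&\e&\e\\
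  &\e&\p&\p&\e&\e&  \\
  &  &\e&\e&\e&  &  \\
  &  &  &\e&  &  &
\end{board}$
&
$\begin{board}
  &  &\e&\x&\x&  &  \\
  &\e&\x&\e&\e&\x&  \\
\e&\x&\e&\p&\p&\e&\x\\
\e&\x&\e&\p&\p&\e&\x\\
\e&\e&\x&\e&\e&\x&\e\\
  &\e&\e&\x&\x&\e&  \\
  &  &\e&\e&\e&  &
\end{board}$
&
$\begin{board}
  &  &  &\e&  &  &  \\
  &  &\e&\e&\e&  &  \\
  &\e&\p&\p&\e&\e&  \\
\e&\e&\e&\p&\p&\e&\e\\
  &\e&\e&\e&\e&\e&  \\
  &  &\e&\e&\e&  &  \\
  &  &  &\e&  &  &
\end{board}$
\\
(a) & (b) & (c)
\end{tabular}
\caption{(a) The hexagon $H$. (b) The block $Q$, which can finish in any of its
own holes or at any $\times$. (c) The position $S$.}
\label{fig2}
\end{figure}

\subsection*{\normalsize 2.2 Solvability by way of the hexagon}

{\bf Theorem 1} (Bell \cite{Bell})
In 8-move solitaire on $Diamond(4)$, the 33-hole board, the 37-hole board or
$Diamond(5)$, we have $a'\to b$ for all holes $a$ and $b$.
The same statement for $Diamond(3)$ is false.

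\medskip
{\it Proof:} Fix one of the four larger boards. We will show:
\begin{enumerate}
\item[(A)] From $H$ one can finish at every hole.
\item[(B)] From $H'$ one can finish at some hole of each type.
\end{enumerate}
These two facts suffice.
Given $a$ and $b$, (B) lets us rotate or reflect the problem so that $H'\to a$.
Then $a'\to H$ by (\ref{reverse}), and $H\to b$ by (A).

\medskip
{\it The block.}
Both facts rest on the position $Q=\{00,10,01,11\}$, which has these endings:
\begin{center}
\begin{tabular}{ll}
to $00$: & $00$-$20$-$02$-$00$; \\
to $03$: & $00$-$20$-$02$, \ $01$-$03$; \\
to $22$: & $00$-$20$, \ $01$-$21$, \ $20$-$22$.
\end{tabular}
\end{center}
We may rotate or reflect these plays about the center
$(\frac12,\frac12)$ of $Q$.
Apart from the finishing hole, they then use only $Q$ and its eight horizontal
and vertical neighbors, all of which lie in $Diamond(4)$.
So $Q$ can finish at each of the sixteen holes indicated in
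Figure~\ref{fig2}b, provided that hole is on the board.
Among them are
\begin{equation}
00,\quad 10,\quad 11,\quad \bar{2}0,\quad 2\bar{1},\quad 30,\quad 31,\quad 22,
\label{eight}
\end{equation}
one hole of every type except $40$.

\medskip
{\it Proof of (A).}
The hexagon is unchanged by swapping the two coordinates or negating both,
so it is enough to reach the thirteen holes with $|y|\le x$, or their images
under these symmetries, whenever they are on the board.
The loop $00$-$\bar{2}0$-$0\bar{2}$-$00$ takes $H$ to $Q$, so (\ref{eight})
accounts for eight of them.
The other five are represented by $\bar{1}1$, $21$, $2\bar{2}$, $3\bar{1}$
and $40$.

For the first four, play $11$-$\bar{1}1$, \ $0\bar{1}$-$\bar{2}\bar{1}$-$01$.
This takes $H$ to $S=\{\bar{1}1,01,00,10\}$ (Figure~\ref{fig2}c), and we continue
\begin{center}
\begin{tabular}{ll}
to $\bar{1}1$: & $\bar{1}1$-$1\bar{1}$-$11$-$\bar{1}1$; \\
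to $21$: & $\bar{1}1$-$1\bar{1}$-$11$, \ $01$-$21$; \\
to $2\bar{2}$: & $\bar{1}1$-$11$-$1\bar{1}$, \ $00$-$2\bar{2}$; \\
to $3\bar{1}$: & $00$-$20$, \ $\bar{1}1$-$11$-$3\bar{1}$.
\end{tabular}
\end{center}
Again, only the finishing hole can lie outside $Diamond(4)$.
The hole $40$ occurs only on $Diamond(5)$, where we reach it from $H$ by
\begin{center}
$00$-$22$, \ $0\bar{1}$-$21$, \ $\bar{1}\bar{1}$-$\bar{1}1$-$11$-$31$, \ $22$-$40$.
\end{center}

{\it Proof of (B).}
Let $Q^*=\{00,10,0\bar{1},1\bar{1}\}$ be the reflection of $Q$ in the
horizontal axis.
By (\ref{eight}), it can finish at a hole of every type on the board except $40$.
So all we need is one play $H'\to Q^*$ on each board, together with
$H'\to 04$ on $Diamond(5)$.
These plays are written out in full in Appendix~A.
This proves (B), and with it the theorem for the four larger boards.

\medskip
{\it The board $Diamond(3)$.}
We put a resource count into words, following \cite{Bell}.
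The four corners (type $20$) cannot be jumped over.
A peg leaving one either lands in another, or lands in the center and captures
a peg in a hole of type $10$.
The holes of type $10$ are the only ones with $x+y$ odd, so the number of pegs
in them never increases.
Starting from $10'$ there are only three such pegs.
Hence some corner is always occupied, and $10'\to 00$ is impossible.
\hfill\rule{1.2ex}{1.2ex}

\section*{\normalsize 3. Conclusions}

On each of the four larger boards, every SVSS problem has a solution that passes
through $H$ or its mirror image.
The proof still relies on explicit plays, but there is much less to check.
Bell's proof displays 183 jumps for three of the boards, leaves a play of
12 more to the reader, and relies on a search for the fourth board.
The proof above, including its appendix, displays 82 jumps for all four boards,
25 of which are also played on the opposite side of the center.
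We have made no attempt to minimize the number of moves in a solution.
For that question, see \cite[Section 3]{Bell}.

\section*{\normalsize Appendix A. Solutions from $H'$}

The position $H'$ is unchanged by a half turn, and our openings preserve this
symmetry.
To play a list of jumps \textbf{in pairs} means to follow each jump $u$-$v$ at
once by the opposite jump, from $-u$ to $-v$.
In our lists the two jumps of a pair have no hole in common, so the second is
legal whenever the first is.
We write $\pm X$ for the holes of $X$ together with their opposites.

\begin{figure}[htbp]
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
$\begin{board}
  &  &  &\p&  &  &  \\
  &  &\e&\p&\p&  &  \\
  &\e&\p&\p&\e&\e&  \\
\e&\e&\e&\e&\e&\e&\e\\
  &\e&\e&\p&\p&\e&  \\
  &  &\p&\p&\e&  &  \\
  &  &  &\p&  &  &
\end{board}$
&
$\begin{board}
  &  &\e&\p&\e&  &  \\
  &  &\e&\p&\e&  &  \\
\e&\e&\p&\e&\p&\p&\p\\
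\p&\p&\e&\e&\e&\p&\p\\
\p&\p&\p&\e&\p&\e&\e\\
  &  &\e&\p&\e&  &  \\
  &  &\e&\p&\e&  &
\end{board}$
&
$\begin{board}
  &  &\e&\p&\e&  &  \\
  &  &\p&\p&\e&  &  \\
\e&\e&\p&\e&\e&\e&\e\\
\e&\e&\e&\e&\p&\e&\e\\
\e&\e&\e&\p&\p&\e&\e\\
  &  &\e&\e&\e&  &  \\
  &  &\e&\e&\e&  &
\end{board}$
\\
(a) & (b) & (c)
\end{tabular}
\caption{The intermediate positions (a) $G$, (b) $K$ and (c) $M$.}
\label{fig3}
\end{figure}

\subsection*{\normalsize A.1 The board $Diamond(4)$}

From $H'$, play in pairs
\begin{center}
$30$-$10$, \ $21$-$0\bar{1}$, \ $1\bar{2}$-$\bar{1}0$, \ $2\bar{1}$-$01$.
\end{center}
This leaves $G=\pm\{01,02,03,12,1\bar{1}\}$ (Figure~\ref{fig3}a).
We then reach $Q^*$ by the unpaired jumps
\begin{center}
$\bar{1}\bar{2}$-$10$, \ $0\bar{3}$-$0\bar{1}$, \ $\bar{1}1$-$11$, \
$03$-$21$-$01$, \ $02$-$00$.
\end{center}

\subsection*{\normalsize A.2 The three largest boards}

From $H'$, play in pairs the appropriate line below.
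(The first four jumps of the first line are the classical L-purge
\cite{WinningWays}.)
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
33-hole: &
$1\bar{2}$-$10$, \ $3\bar{1}$-$1\bar{1}$, \ $10$-$1\bar{2}$, \
$1\bar{3}$-$1\bar{1}$, \ $13$-$11$. \\
37-hole: &
$1\bar{2}$-$10$, \ $3\bar{1}$-$11$, \ $2\bar{2}$-$20$, \ $13$-$\bar{1}1$, \
$22$-$02$, \ $10$-$1\bar{2}$, \ $1\bar{3}$-$1\bar{1}$. \\
$Diamond(5)$: &
$3\bar{1}$-$11$, \ $2\bar{2}$-$20$, \ $0\bar{4}$-$2\bar{2}$, \
$0\bar{3}$-$0\bar{1}$, \ $2\bar{2}$-$0\bar{2}$, \ $0\bar{1}$-$0\bar{3}$, \
$22$-$02$, \ $40$-$22$, \ $13$-$31$.
\end{tabular}
\end{center}
All three lines lead to the same position,
$K=\pm\{11,1\bar{1},02,03,20,30,21,31\}$ (Figure~\ref{fig3}b).
The remaining jumps are unpaired. From $K$, play
\begin{center}
$30$-$10$-$12$, \ $31$-$11$, \ $12$-$10$, \ $0\bar{3}$-$0\bar{1}$, \
$\bar{3}0$-$\bar{1}\bar{2}$-$\bar{1}0$-$\bar{1}2$, \ $\bar{3}\bar{1}$-$\bar{1}1$,
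\end{center}
which leaves $M=\{10,0\bar{1},1\bar{1},\bar{1}1,\bar{1}2,02,03\}$
(Figure~\ref{fig3}c). From $M$ we play
\begin{center}
\begin{tabular}{ll}
to $Q^*$, on all three boards: & $03$-$\bar{2}1$-$01$, \ $02$-$00$; \\
to $04$, on $Diamond(5)$: & $0\bar{1}$-$2\bar{1}$-$01$, \ $02$-$\bar{2}2$-$00$-$02$-$04$.
\end{tabular}
\end{center}

\vskip 15pt
\end{document}
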